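# Cross-Tuning Is Rate-Optimal, and Cross-Validation Is Not

Claude

*Autonomous unpublished manuscript*

Greiner, Su, Shen and Zhou (GSSZ05; GSSZ05a) stop their gradient learner, ELR, by "cross-tuning": they find the best stopping time on each hold-out fold separately, then take the median. Their evidence for this rule is empirical. Ordinary cross-validation works in the opposite order, first combining the folds and then minimizing. This report proves that the order changes the rate of convergence. Given $n$ instances from a smooth distribution, cross-tuning with about $n^{2/5}$ folds comes within order $n^{-4/5}$ of the error of the best stopping time. Cross-validation loses at least order $n^{-2/3}$, however many folds it uses.

Section A specifies the task and summarizes the results (Table I). Sections B and C analyze a single fold. Section D then proves the bound for cross-tuning, Section E proves the bound for cross-validation, and Section F shows that no stopping rule has a better worst-case rate. Section G obtains the same rate when *all* the weights of a linear classifier are chosen fold by fold, by bounding the bias of an error minimizer by the amount it overfits. Finally, Section H compares these results with earlier work.

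## A. The Stopping Task

An instance is $Z=(X,\mathbf E,Y)$. Here $X$ is a real attribute, $\mathbf E$ holds the other attributes (which can be discrete, continuous or missing), and $Y\in\{+,-\}$ is the class. Let $p_y(x\,|\,\mathbf e)$ be the density of $(X,Y)$ given $\mathbf E=\mathbf e$. The classifier with parameters $w\in\mathbb R^d$ predicts $+$ iff $x>b(\mathbf e,w)$. Its 0/1 loss is $\ell(w,Z)$, and its error is $\mathrm{err}(w)=\mathbb E\,\ell(w,Z)$.

On a sample $S$, the learner follows the *path*

$$\dot w_S(t)=\frac1{|S|}\sum_{Z\in S}G(w_S(t),Z),\qquad w_S(0)=\Phi\Big(\frac1{|S|}\sum_{Z\in S}\psi(Z)\Big).$$

*E.g.*, $G$ can be the gradient of the log conditional likelihood, and the starting point can be a constant or the frequency estimates. The *population path* $\bar w$ uses expectations in place of both averages. For any path $w$, let $r_w(t)=\mathrm{err}(w(t))$, and let $r=r_{\bar w}$.

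A stopping rule sees an i.i.d. sample $S$ of size $n$ and picks a time $\hat t$ from a compact interval $I\subset[0,\infty)$. We compare it with the best time for the path trained on *all* of $S$:

$$\mathrm{Regret}(\hat t)=r_{w_S}(\hat t)-\min_{t\in I}r_{w_S}(t).$$

Split $S$ into $K\ge2$ folds $F_1,\dots,F_K$ of size $m=n/K$. Let $w_k$ be the path trained without $F_k$, and let $H_k(t)=\sum_{Z\in F_k}\ell(w_k(t),Z)$.

- **Cross-tuning** picks a minimizer $t_k\in I$ of each $H_k$, and returns a median $\hat t_{\rm xt}$ of $t_1,\dots,t_K$.
- **Cross-validation** returns a minimizer $\hat t_{\rm cv}\in I$ of $\sum_kH_k$.

Ties can be broken in any measurable way. Sections A–F make three assumptions.

**(A1) Smoothness.** The following are uniformly bounded: $p_\pm$ and their first two $x$-derivatives, the first three $w$-derivatives of $b$, $G$ and its first two $w$-derivatives, and $\psi$. These derivatives are continuous in $x$ or $w$, and $\Phi$ is Lipschitz.

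**(A2) Stopping early helps.** Some interior point $t^*$ of $I$ satisfies $r(t)-r(t^*)\ge c(t-t^*)^2$ on $I$, with $c>0$.

**(A3) The decision boundary is moving.** Let $b^*(\mathbf e)$ and $\beta(\mathbf e)$ be the value and the derivative of $t\mapsto b(\mathbf e,\bar w(t))$ at $t^*$. Then

$$\lambda=\mathbb E\big[\,|\beta(\mathbf E)|\,(p_++p_-)(b^*(\mathbf E)\,|\,\mathbf E)\big]>0 .$$

Also, $P(|\nabla_wb(\mathbf E,w)\cdot v|\le s)\le Cs$ for all $s>0$ and all $(w,v)$ near $(\bar w(t^*),\dot{\bar w}(t^*))$.

The bounds in $w$ matter only near the population path: by Lemma 1(b) below, changing $G$ and $b$ elsewhere affects the rules with probability $O(n^{-7})$. We do not assume that the model is correct or that the training objective is concave.

For example, consider logistic regression with bounded attributes and smooth $p_\pm$. Here (A1) holds as long as the weight on $X$ stays positive. For a simple case of all three assumptions, let $X$ be the only attribute, with a smooth density $f$ that is positive exactly on $(-1,1)$ and has $f(x)>f(-x)$ for $0<x<1$. Let $P(+\,|\,x)=(1+x)/2$. The best threshold is $0$. A short run that passes through intercept $0$ and slope $1$ crosses this threshold at non-zero speed, as $\mathbb E[X-\tanh(X/2)]>0$.

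*Table I.* Regret of stopping rules, in probability

| Rule | Regret | Shown in |
|---|---|---|
| Cross-tuning, $K\to\infty$, $K\le\sqrt n$ | $O(K^{-1/3}n^{-2/3}+(K/n)^{4/3})$ | Theorem 4 |
| Cross-tuning, $K\asymp n^{2/5}$ | $O(n^{-4/5})$ | Theorem 4 |
| Cross-validation, any $2\le K\le n$ | $\Omega(n^{-2/3})$, for each distribution | Theorem 6 |
| Any rule | $\Omega(n^{-4/5})$, in the worst case | Theorem 7 |

Below, $n$ is large. The positive constants $c,C$ can change from line to line. They depend only on $d$, $I$ and the constants in the assumptions, including $\lambda$ and the distance from $t^*$ to the ends of $I$.

By (A1), $\mathrm{err}$ has three bounded derivatives, and for all $w$ and $q$,

$$P\big(\ell(w',Z)\ne\ell(w,Z)\text{ for some }w'\text{ with }|w'-w|\le q\big)\le Cq. \tag{1}$$

Let $\|w\|=\sup_{0\le t\le\max I}(|w(t)|+|\dot w(t)|)$, and set

$$\rho=n^{-1/2}\log n,\qquad \rho'=n^{-1}\sqrt m\,\log n .$$

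A path is *typical* if $\|w-\bar w\|\le\rho$. For $k\ne l$, let $w_{kl}$ be the path trained without $F_k$ and $F_l$.

**Lemma 1**

(a) All paths stay in a fixed ball and have three bounded derivatives. Replacing one instance of a sample $S'$ changes $w_{S'}$ by at most $C/|S'|$ in norm.

(b) With probability $1-O(n^{-7})$, $w_S$ and all $w_k$ are typical. If $K\ge3$, then with the same probability all $w_{kl}$ are typical and satisfy $\|w_k-w_{kl}\|\le\rho'$.

(c) If $w$ is typical, then $r_w'=r'+O(\rho)$ and $r_w''=r''+O(\sqrt\rho)$. Moreover, $r_w$ has a minimizer $t_w=t^*+O(\rho)$, and

$$c(t-t_w)^2\le r_w(t)-r_w(t_w)\le C(t-t_w)^2\qquad(t\in I). \tag{2}$$

**Proof:** The derivative bounds follow by differentiating the path equation. By Grönwall's inequality, the distance between two paths is at most $C$ times the largest difference, over the ball, between their averages of $(G,\psi)$. This gives (a).

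By Hoeffding's inequality and a net of mesh $1/n$, the average of $(G,\psi)$ over any fixed $j\le n$ instances is uniformly within $C\sqrt{(\log n)/j}$ of its mean, except with probability $n^{-10}$. We apply this to $O(n^2)$ subsamples. The averages defining $w_k$ and $w_{kl}$ differ by $1/(K-1)$ times the difference between the averages over $F_l$ and over $S\setminus(F_k\cup F_l)$. This gives (b).

For (c), the function $f=r_w'-r'$ is $O(\rho)$ and has a bounded second derivative. A difference quotient of length $\sqrt\rho$ therefore gives $f'=O(\sqrt\rho)$. By (A2), $r_w''\ge c$ on a fixed neighborhood of $t^*$, and $r_w(t)-r_w(t^*)\ge c$ outside it. As $r_w'(t^*)=O(\rho)$, the remaining claims follow. ∎

## B. Two Competing Random Walks

Read outward from a given time, a hold-out curve resembles a pair of random walks, and its minimum lies on the side whose walk goes deeper. We first study an ideal pair.

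Let $\delta=m^{-1/3}$ and $N=\lceil m^{2/3}\rceil$, with $m$ large. Fix $\gamma\in[c,C]$ and $0\le\varepsilon\le C\delta$. Let $L$ and $R$ be independent infinite walks from $0$, with independent $\pm1$ steps. The $i$th step has mean

$$\min(\gamma i/m,\tfrac14)-\varepsilon\ \text{ in }L,\qquad \min(\gamma i/m,\tfrac14)+\varepsilon\ \text{ in }R.$$

Their depths are $D_L=-\min_{k\ge0}L_k$ and $D_R=-\min_{k\ge0}R_k$. Let $J_L$ be the least integer $j\ge1$ such that $L_k\ge\delta k$ for all $k>jN$. Define $J_R$ likewise, and let $J=\max(J_L,J_R)$.

**Lemma 2** For all integers $j\ge1$ and all $v\ge0$:

(a) $P(J\ge j)\le Ce^{-cj}$;

(b) $P(J=j,\ |D_L-D_R|\le v)\le C(1+v)\,\delta\,e^{-cj}$;

(c) $P(D_L\ge D_R)\ge\frac12+c\,\varepsilon/\delta$.

**Proof:** (a) Once $j$ exceeds a constant, every $k>jN$ satisfies

$$\mathbb EL_k\ge\tfrac k2\min(\gamma k/m,\tfrac14)-\varepsilon k\ge2\delta k.$$

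By Hoeffding's lemma, $\exp(\delta(\mathbb EL_k-L_k)-k\delta^2/2)$ is a supermartingale starting at $1$. If $J_L>j$, it reaches $e^{jN\delta^2/2}\ge e^{j/2}$, which has probability at most $e^{-j/2}$. The same argument applies to $R$.

(b) We treat the case $J_R\le J_L=j$; the other case is identical. Condition on $L$. This leaves at most $2v+1$ possible values $a$ for $D_R$. For each, $R$ must first hit $-a$ by step $jN$, and then not go lower during its next $N-1$ steps. Those steps have means at most $\mu=\min(1,Cj\delta)$.

Consider a walk $T$ with i.i.d. steps of mean $\mu$. By the ballot theorem,

$$P(T_1,\dots,T_N>0)=\mathbb E\max(T_N,0)/N\le\mu+N^{-1/2}.$$

Conditioning on the first step shows that $P(T_1,\dots,T_{N-1}\ge0)$ is at most twice this. By the strong Markov property and a monotone coupling, each value $a$ therefore contributes at most $Cj\delta$. Now multiply by $P(J_L=j)$ and use (a).

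(c) Let $\mathcal A=\{D_L\ge D_R\}$. This event can only become more likely when left means decrease or right means increase. So $P(\mathcal A)\ge\pi(\varepsilon)$, where $\pi(\varepsilon)$ is its probability when only the first $N$ left means are shifted by $-\varepsilon$, and no other mean is shifted. By symmetry, $\pi(0)\ge\frac12$.

Call those steps $\sigma_i$, and their means $\mu_i$. Differentiating the product measure gives

$$\pi'(\varepsilon)=\sum_{i\le N}\frac{\mathrm{Cov}(1_{\mathcal A},-\sigma_i)}{1-\mu_i^2}\ \ge\ \mathrm{Cov}(1_{\mathcal A},-L_N)=\int\mathrm{Cov}\big(1_{\mathcal A},1\{-L_N>s\}\big)\,ds.$$

Every covariance here is non-negative, by Harris's inequality for monotone functions of independent variables.

By (a) and Kolmogorov's maximal inequality, some constant $a$ has $P(D_R>a\sqrt N)\le0.1$. Take $a\sqrt N\le s\le(a+1)\sqrt N$. Then $P(\mathcal A\,|-L_N>s)\ge0.9$. Also $P(-L_N>s)\ge c$ by the Berry–Esseen theorem, since $|\mathbb EL_N|\le C\sqrt N$.

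Hence $\pi'\ge c\sqrt N$ whenever $\pi\le0.8$, and so $\pi(\varepsilon)\ge\min(0.8,\frac12+c\varepsilon/\delta)$. As $\varepsilon\le C\delta$, reducing $c$ gives the claim. ∎

## C. What a Single Fold Reveals

In this section and the next, $m\ge\sqrt n$. Fix $t_0=t^*+u$, where $n^{-2/5}\le u\le\delta$, and let

$$W=[\,t_0-\delta\log^2m,\ t_0+\delta\log^2m\,],\qquad\omega(t)=1+|t-t_0|/\delta .$$

A function $H$ *leans left with margin* $v$ if

$$\inf_{t\in W,\ t\le t_0}(H+v\omega)(t)<\inf_{t\in W,\ t\ge t_0}(H-v\omega)(t).$$

Leaning right is defined symmetrically.

One fold's minimizer fluctuates on the scale $\delta$. Part (b) below shows that it nevertheless favors the correct side of $t_0$ as soon as $u$ exceeds a multiple of $\delta^2$.

**Proposition 3** Fix a typical path $w$, let $F$ consist of $m$ fresh instances, and let $H(t)=\sum_{Z\in F}\ell(w(t),Z)$.

(a) With probability $1-O(n^{-7})$, every minimizer of $H$ over $I$ lies in $W$.

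(b) $H$ leans left with margin $0$ with probability at least $\frac12+cu/\delta-C\delta$.

(c) For each $v\ge0$, the probability that $H$ leans neither way with margin $v$ is at most $C(1+v)\delta$.

**Proof:** For (a), divide $I\setminus W$ into $O(m)$ intervals of length at most $1/m$. Consider one of them, at distance $s$ from $t_w$; then $s\ge\frac12\delta\log^2m$. By (1) and (2), the infimum of $\ell(w(t),Z)-\ell(w(t_w),Z)$ over this interval has mean at least $cs^2$ and second moment at most $Cs$. By Bernstein's inequality, its sum over $F$ is positive except with probability $e^{-cms^3}\le e^{-c\log^6m}$. A union bound gives (a).

For (b) and (c), we couple $H$ with the ideal walks.

**Step 1: Flips.** Let $B(t)=b(\mathbf E,w(t))$, and say that an instance *flips* at $t\in W$ if $X=B(t)$. Almost surely, $X$ is not a critical value of $B$. So each instance has finitely many flips, and at each one its loss changes by $\pm1$ as time increases. We call this change the *sign* of the flip.

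By the change of variables $x=B(t)$, flips of the two signs have intensities $\lambda_\pm(t)$ satisfying

$$\lambda_+-\lambda_-=\mathbb E\big[\dot B\,(p_+-p_-)(B\,|\,\mathbf E)\big]=r_w',\qquad \lambda_++\lambda_-=\mathbb E\big[\,|\dot B|\,(p_++p_-)(B\,|\,\mathbf E)\big].$$

The second function is Lipschitz, and its value at $t_0$ is $\lambda_0=\lambda+o(1)$. Almost surely no flip occurs at $t_0$ or at an end of $W$, and no two instances flip together. At a flip time $H$ then equals one of its one-sided limits, so we can ignore those times.

An instance's *first* flip is the one nearest to $t_0$, with ties going left. Write $s=|t-t_0|$. If a flip at $t$ is not first, Rolle's theorem gives a zero of $\dot B$ within $s$ of $t_0$. Then $|\dot B(t)|\le Cs$ and $|\dot B(t_0)|\le Cs$. By (A3), the latter has probability $O(s)$. Hence

$$\text{flips that are not first have intensity }O(s^2). \tag{3}$$

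Given that the first flip is at $t$, its sign therefore has mean

$$\frac{r_w'(t)+O(s^2)}{\lambda_0+O(s)}=\varepsilon+\gamma\lambda_0(t-t_0)+O(\delta^2+s^2), \tag{4}$$

where $\varepsilon=r_w'(t_0)/\lambda_0$ and $\gamma=r_w''(t_0)/\lambda_0^2$. By Lemma 1(c), and since $\rho=o(u)$, we have $\varepsilon\asymp u$ and $\gamma\asymp1$. We use these values in Lemma 2.

**Step 2: The coupling.** On each side of $t_0$, rank the first flips by their distance from $t_0$. The *outward step* of a flip is its sign on the right side, and minus its sign on the left. For the flip of rank $i$, let $\mu$ be the mean of the $i$th step of the ideal walk on that side. Let $\mu+\Delta$ be the mean of its outward step, given all the first-flip times.

Given that a particular instance first flips at distance $s$, its rank is $1+\mathrm{Bin}(m-1,\lambda_0s+O(s^2))$. So (4) bounds the conditional expectation of its $|\Delta|$ by

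$$C\big(\sqrt{s/m}+\delta^2+s^2\big)\le C(\delta^2+s^2). \tag{5}$$

We always have $|\mu|,|\Delta|\le\frac12$, and each sign has conditional probability at least $\frac14$.

Now generate $F$ as follows.

1. Draw each instance's first-flip time, or the outcome "no flip". Instances with no flip are drawn from their conditional law.
2. For each other instance, draw two *candidates*, from the conditional laws given its first-flip time and each of the two signs.
3. Independently *mark* each such instance with probability $2|\Delta|$.
4. Draw $L$ and $R$ independently of all of this. An unmarked instance takes its outward step from the ideal walk. A marked instance takes a fresh $\pm1$ step of mean $\mu+\frac12\,\mathrm{sgn}\,\Delta$.
5. Keep the candidate whose sign matches that step.

Given the first-flip times, the steps are independent with means $\mu+\Delta$. So $F$ has the correct law.

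Let $V_j$ count the instances that either are marked and first flip within $j\delta$ of $t_0$, or have a candidate with two flips within $j\delta$ of $t_0$. The $V_j$ are independent of $(L,R)$. By (3), (5) and the lower bound $\frac14$,

$$\mathbb EV_j\le Cm\int_0^{j\delta}(\delta^2+s^2)\,ds\le Cj^3. \tag{6}$$

Let $k(t)$ count the first flips between $t_0$ and $t$. For $t\in W$ with $0\le t-t_0\le j\delta$,

$$|H(t)-H(t_0)-R_{k(t)}|\le2V_j, \tag{7}$$

and the same holds with $L$ on the left.

**Step 3: The deeper walk wins.** Let $C_1$ be a large integer constant. Except with probability $O(\delta)$, the following three statements hold.

- $|k(t)-m\lambda_0s|\le\sqrt m\log m$ throughout $W$. This follows from the Dvoretzky–Kiefer–Wolfowitz inequality.
- $\max_jV_j\le m^{1/4}$. Indeed, on the previous event, there are $O(m^{2/3}\log^2m)$ first flips, each with $|\Delta|=O(m^{-1/2}\log m)$. So the number of marks has conditional mean $O(m^{1/6}\log^3m)$. The number of instances with a twice-flipping candidate is binomial, with mean $O(\log^6m)$. Chernoff's bound applies to both.
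- $C_1J\le\log^2m$. This follows from Lemma 2(a).

We can assume $v\le\lambda_0/(8\delta)$, as otherwise (c) is trivial. When $s\ge C_1J\delta$, we have $k(t)\ge m\lambda_0s/2>JN$. By the definition of $J$, the ideal walk there is at least $\delta k(t)\ge\lambda_0\omega(t)/(4\delta)$. So (7) gives

$$H(t)-H(t_0)-v\omega(t)\ge\lambda_0/(8\delta)-2m^{1/4}>0 .$$

When $s\le C_1J\delta$, both functions $H-H(t_0)\pm v\omega$ are within $\eta_J$ of the ideal walk, where

$$\eta_j=2V_{C_1j}+v(1+C_1j).$$

Both ideal walks attain their minima in this range. Therefore $H$ leans left with margin $v$ if $D_L-D_R>2\eta_J$, and leans right with margin $v$ if $D_R-D_L>2\eta_J$.

Finally, the $\eta_j$ are independent of the walks, so Lemma 2(b) and (6) give

$$P(|D_L-D_R|\le2\eta_J)\le\sum_jC(1+\mathbb E\eta_j)\,\delta e^{-cj}\le C(1+v)\delta .$$

This proves (c). Taking $v=0$ and applying Lemma 2(c) proves (b). ∎

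## D. Justifying Cross-Tuning

The folds do not vote independently, since each one helps to train the paths on which the others are evaluated. We control this dependence by leaving out two folds at a time, a device that goes back to (RW78).

**Theorem 4** Assume (A1)–(A3), and let $K\to\infty$ with $K\le\sqrt n$. For every $A\ge1$ and all sufficiently large $n$,

$$P\Big(\mathrm{Regret}(\hat t_{\rm xt})>A\,\big[K^{-1/3}n^{-2/3}+(K/n)^{4/3}\big]\Big)\le\frac CA .$$

This holds uniformly over distributions that satisfy the assumptions with the same constants. In particular, $K\asymp n^{2/5}$ gives regret $O_P(n^{-4/5})$.

**Proof:** Let $\alpha=K^{-1/2}+\delta$, which tends to $0$. The bracketed rate has the same order as $(\alpha\delta)^2$. Fix a large number $a$, and put $u=a\alpha\delta$. Since $\alpha\delta=n^{-1/2}m^{1/6}+m^{-2/3}\ge n^{-2/5}$, Section C applies to $t_0=t^*+u$ for large $n$.

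Let $\chi(w,F)$ indicate that the curve of fold $F$ along path $w$ leans left with margin $0$. Let $\bar\chi(w)$ be its mean over a fresh fold, and let

$$\xi_k=\chi(w_k,F_k)-\bar\chi(w_k).$$

**Step 1: A small change of path rarely changes a vote.** Fix a typical path $w$. We claim that, outside an event of probability $O(\alpha)$,

$$\chi(w',F)=\chi(w,F)\quad\text{for all paths }w'\text{ with }\|w'-w\|\le\rho'. \tag{8}$$

We call $F$ *fragile* when it falls in that event.

Let $y=\alpha/\delta\ge1$. As $m\ge\sqrt n$,

$$m\rho'=(m^{2/3}/K)\,m^{-1/6}\log n\le y^2n^{-1/15}. \tag{9}$$

Consider any sum $\Sigma$ of independent centered terms that are bounded by $2$ and have total variance $\sigma^2=O(y^2n^{-1/15})$. Then $\log\mathbb Ee^{\pm\tau\Sigma}\le\sigma^2\tau^2e^{2\tau}$ for $\tau>0$. At $\tau=(\log n)/(60y)$ this is at most $1$. So for any constant $C_2$,

$$P(|\Sigma|>C_2y)\le2e\,n^{-C_2/60}. \tag{10}$$

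For a parameter vector $\theta$, let $\tilde H(\theta)=\sum_{Z\in F}(\ell(\theta,Z)-\mathrm{err}(\theta))$. Take a net of mesh $n^{-2}$ in the ball that contains the paths. By (1) and (9), we can apply (10) to two kinds of sums:

- the difference of $\tilde H$ between any two net points within $3\rho'$ of each other;
- for each net point, the centered number of instances whose loss is not constant within distance $n^{-2}$ of it.

There are polynomially many such sums. Taking $C_2$ large, with probability at least $1-1/n$ we have $|\tilde H(\theta)-\tilde H(\theta')|\le Cy$ whenever $|\theta-\theta'|\le\rho'$.

It remains to consider the means. The function $m(r_{w'}-r_w)$ has derivative $O(m\rho')$. It therefore differs from its value at $t_0$ by at most $Cm\rho'\delta\omega\le Cy^2\delta\omega\le Cy\omega$.

Thus, up to an additive constant, the curves along $w'$ and $w$ differ by at most $Cy\omega$. So (8) holds whenever the curve along $w$ leans either way with margin $Cy$. By Proposition 3(c), the exceptions have probability $O(y\delta+1/n)=O(\alpha)$, as claimed.

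**Step 2: The votes are nearly uncorrelated.** Fix $k\ne l$, and condition on the other $K-2$ folds, which determine $w_{kl}$. Write

$$\xi_k=\xi_k^0+\zeta_k,\qquad\text{where }\ \xi_k^0=\chi(w_{kl},F_k)-\bar\chi(w_{kl}),$$

and similarly for $l$. The term $\xi_k^0$ depends only on $F_k$. Both $\xi_k^0$ and $\zeta_k$ have mean zero given $F_l$, because $w_k$ does not use $F_k$. The same holds with $k$ and $l$ exchanged. Three of the four cross terms therefore vanish, leaving

$$\mathbb E\,\xi_k\xi_l=\mathbb E\,\zeta_k\zeta_l .$$

On the event of Lemma 1(b), Step 1 with $w=w_{kl}$ gives

$$|\zeta_k\zeta_l|\le\big(1\{F_k\text{ fragile}\}+C\alpha\big)\big(1\{F_l\text{ fragile}\}+C\alpha\big).$$

The two factors on the right are independent given the other folds. So $|\mathbb E\,\xi_k\xi_l|\le C\alpha^2+O(n^{-7})$, and hence

$$\mathbb E\Big(\frac1K\sum_k\xi_k\Big)^2\le\frac1K+C\alpha^2\le C\alpha^2. \tag{11}$$

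**Step 3: Counting the votes.** When $w_k$ is typical and $a$ exceeds a constant, Proposition 3(b) gives $\bar\chi(w_k)\ge\frac12+ca\alpha$. By (11) and Chebyshev's inequality, more than half of the folds then lean left, except with probability $C/a^2$.

By Proposition 3(a), all the minimizers lie in $W$, except with probability $O(n^{-6})$. So more than half of the $t_k$ are below $t_0$, and $\hat t_{\rm xt}<t^*+u$. Exchanging left and right throughout gives $\hat t_{\rm xt}>t^*-u$, with the same probability bound.

By Lemma 1, the regret is then at most $C(u+\rho)^2\le Ca^2(\alpha\delta)^2$. Choosing $a$ proportional to $\sqrt A$ proves the theorem for large $A$. For the remaining $A$, it holds after increasing $C$. ∎

## E. Cross-Tuning vs Cross-Validation

We want a lower bound for every number of folds, including leave-one-out. The following moment bound lets us treat them all together.

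**Lemma 5** For $i=1,\dots,n$, let $a_i$ and $a_i'$ be parameter vectors computed from the sample without using $Z_i$. Suppose that replacing one instance moves each of them by $O(1/n)$, and that $|a_i-a_i'|\le q$ for every sample, where $q\ge1/n$. Let

$$g_i=\ell(a_i,Z_i)-\ell(a_i',Z_i)-\mathrm{err}(a_i)+\mathrm{err}(a_i').$$

Then $\mathbb E(\sum_ig_i)^4\le C(nq)^2$. Also, the number $U$ of indices with $|X_i-b(\mathbf E_i,a_i)|\le C/n$ has $\mathbb EU^4=O(1)$.

**Proof:** Consider one product of four $g_i$, and let $\Lambda$ be its set of indices. Condition on the instances outside $\Lambda$. For $i\in\Lambda$, define $g_i^0$ like $g_i$, but compute $a_i$ and $a_i'$ with all the instances in $\Lambda$ replaced by a fixed instance.

The $g_i^0$ are independent, bounded and centered, and $\mathbb E|g_i^0|\le Cq$ by (1). The remainder $\zeta_i=g_i-g_i^0$ has mean zero given all instances other than $Z_i$. By (1) again, $|\zeta_i|$ is at most a bounded function of $Z_i$ alone, whose mean is $O(1/n)$.

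Expand the product. In a given term, let $j$ be the number of indices that carry no $\zeta$ factor.

If $j\le2$, the term has expectation $O(q^jn^{j-|\Lambda|})$. There are $O(n^{|\Lambda|})$ products of this shape, so their total is $O((nq)^j)=O((nq)^2)$.

If $j\ge3$, there are two possibilities. Either there is no $\zeta$ factor and some index occurs only once, or there are four distinct indices and exactly one $\zeta$ factor. In both cases the expectation is zero.

For $U$, the same conditioning bounds the expectation of each product of four indicators by $O(n^{-|\Lambda|})$. ∎

**Theorem 6** Fix any distribution that satisfies (A1)–(A3), and any sequence of fold counts $2\le K\le n$. Then

$$\lim_{\epsilon\to0}\ \limsup_{n\to\infty}\ P\big(\mathrm{Regret}(\hat t_{\rm cv})\le\epsilon\,n^{-2/3}\big)=0 .$$

**Proof:** Let $w^i$ be the path trained without the fold that contains $Z_i$. For $|h|\le1$, put $t_h=t^*+hn^{-1/3}$ and

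$$\mathcal H_n(h)=n^{-1/3}\sum_i\big[\ell(w^i(t_h),Z_i)-\ell(w^i(t^*),Z_i)\big].$$

Let $\tilde{\mathcal H}_n$ be the same expression with $\ell-\mathrm{err}$ in place of $\ell$. By Lemma 1, with probability tending to $1$,

$$\mathcal H_n(h)-\tilde{\mathcal H}_n(h)=\tfrac12r''(t^*)h^2+O(n^{1/3}\rho),$$

uniformly in $h$. The remainder tends to $0$.

We next show tightness. Lemma 5 gives $\mathbb E|\tilde{\mathcal H}_n(h)-\tilde{\mathcal H}_n(h')|^4\le C|h-h'|^2$ whenever $|h-h'|\ge n^{-2/3}$. By Kolmogorov's criterion, the linear interpolations of $\tilde{\mathcal H}_n$ on a grid of mesh $n^{-2/3}$ are tight in $C[-1,1]$. The interpolation error is at most $Cn^{-1/3}(1+\max U)$, where the maximum is over the $O(n^{2/3})$ grid points. As $\mathbb EU^4=O(1)$, this error tends to $0$ in probability.

To identify the limit, fix $h$. Apply Lemma 5 with $a_i'=\bar w(t_h)$, and with $a_i$ the projection of $w^i(t_h)$ onto the ball of radius $\rho$ around $a'_i$. The projection has no effect on typical paths. So replacing every $w^i$ by $\bar w$ changes $\tilde{\mathcal H}_n(h)$ by $O_P(n^{-1/3}\sqrt{n\rho})=o_P(1)$.

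After this replacement the summands are i.i.d. The intensity calculation in Proposition 3, up to (3), also applies with $w=\bar w$ and $t_0=t^*$. It shows that, within $n^{-1/3}$ of $t^*$, an instance flips with intensity $\lambda+o(1)$, and flips twice with probability $O(1/n)$. The covariance at $h,h'$ therefore tends to $\lambda\min(|h|,|h'|)$ if $hh'>0$, and to $0$ otherwise.

By the Lindeberg central limit theorem and tightness, $\mathcal H_n$ converges weakly, in the uniform norm, to

$$\mathcal H(h)=\sqrt\lambda\,\mathcal B(h)+\tfrac12r''(t^*)h^2,$$

where $\mathcal B$ is two-sided Brownian motion. Hence, for $0<\epsilon<1$,

$$\limsup_nP\big(|\hat t_{\rm cv}-t^*|\le\epsilon n^{-1/3}\big)\le P\Big(\min_{|h|\le\epsilon}\mathcal H=\min_{|h|\le1}\mathcal H\Big).$$

Almost surely $\mathcal H$ is continuous, vanishes at $0$, and takes negative values. So the right side tends to $0$ with $\epsilon$. The theorem now follows from (2), since $\rho=o(n^{-1/3})$. ∎

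Theorems 4 and 6 show that, for *every* distribution satisfying the assumptions, cross-tuning with $K\asymp n^{2/5}$ has

$$\frac{\mathrm{Regret}(\hat t_{\rm xt})}{\mathrm{Regret}(\hat t_{\rm cv})}=O_P(n^{-2/15}).$$

The ratio still tends to $0$ for any $K\to\infty$ with $K=o(\sqrt n)$.

## F. No Stopping Rule Has a Better Rate

**Theorem 7** Let $P$ satisfy (A1)–(A3). There are a constant $c>0$ and distributions $P_n\to P$ in total variation, which satisfy the assumptions with constants independent of $n$, such that the following holds for all large $n$. Every stopping rule has regret at least $c\,n^{-4/5}$, with probability at least $1/3$, under $P$ or under $P_n$.

**Proof:** We use Le Cam's two-point method. As $\lambda>0$, there are a class $y$ and a set $\mathcal E$ of positive probability on which both $|\beta(\mathbf e)|$ and $p_y(b^*(\mathbf e)\,|\,\mathbf e)$ are bounded away from $0$. Let $\varphi$ be smooth and supported on $[-1,1]$, with $\varphi(0)=1$ and $\int\varphi=0$. Let $h=an^{-1/5}$, and form $P_n$ by adding

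$$h^2\,\varphi\Big(\frac{x-b^*(\mathbf e)}h\Big)\,\mathrm{sgn}\,\beta(\mathbf e)\,1\{\mathbf e\in\mathcal E\} \tag{12}$$

to $p_y(x\,|\,\mathbf e)$. For large $n$ this gives a density with two uniformly bounded derivatives, and it does not change the law of $\mathbf E$.

The $\chi^2$ divergence of $P_n$ from $P$ is $O(h^5)$. So for a small constant $a$, the two laws of the whole sample are within $0.1$ in total variation.

The laws of a single instance are within $O(h^3)$, so by Grönwall's inequality the population path moves by $O(h^3)$. The perturbation (12) changes $\nabla\mathrm{err}$ by $O(h^2)$ everywhere. Along the old path, it changes the derivative of the error at $t^*$ by exactly $\pm h^2\,\mathbb E[\,|\beta|1_{\mathcal E}]$. The new population curve $r_n$ therefore satisfies

$$r_n'=r'+O(h^2),\qquad|r_n'(t^*)|\ge ch^2 .$$

The argument for Lemma 1(c) shows that (A2) holds for $P_n$, at a point $t_n^*$ with $|t_n^*-t^*|\asymp h^2$. Assumption (A3) also persists, because the path and its best time converge to the old ones.

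Now consider the event that a given rule's output is closer to $t_n^*$ than to $t^*$. Either this event has probability at least $0.45$ under $P$, or its complement has probability at least $0.45$ under $P_n$. In either case, the output is at least $ch^2$ from the relevant best time. As $\rho=o(h^2)$, Lemma 1 gives regret at least $ch^4$ with probability at least $0.45-o(1)$. ∎

## G. Dealing with Many Parameters

A discriminative learner climbs the conditional likelihood as a substitute for minimizing classification error. Suppose that it instead minimizes the error directly, over all of its weights. We show that minimizing on each fold and then combining again gives the rate $n^{-4/5}$. Here we combine by the mean.

Let $b(\mathbf e,w)=w\cdot\mathbf e$, where $\mathbf E\in\mathbb R^d$ is bounded and can include a constant coordinate. Let $\hat w$ minimize the number of errors on $m$ i.i.d. instances, over all of $\mathbb R^d$, using any measurable rule for ties. Call that number $M_m$. This is a form of the maximum score estimator (Man75).

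Assume the densities $p_\pm$ are positive and continuously differentiable in $x$, and define the vector

$$Q(Z)=\mathbf E\ \partial_x\log p_Y(X\,|\,\mathbf E).$$

**Proposition 8** Suppose $\mathbb E|Q|<\infty$. Add a fresh instance $Z$ to the $m$ instances, and let $\Gamma=M_m+\ell(\hat w,Z)-M_{m+1}$. Then $\Gamma\in\{0,1\}$, and

$$\mathbb E\,\nabla\mathrm{err}(\hat w)=\mathbb E[\Gamma\,Q(Z)],\qquad\mathbb E\,\Gamma\le\mathbb E\big[\mathrm{err}(\hat w)-M_m/m\big].$$

In particular, $|\mathbb E\,\nabla\mathrm{err}(\hat w)|$ is at most $\sup|Q|$ times the expected gap between generalization error and resubstitution error.

**Proof:** Since $M_m\le M_{m+1}\le M_m+\ell(\hat w,Z)$, we have $\Gamma\in\{0,1\}$.

For $a\in\mathbb R^d$, consider the shear $X\mapsto X-\tau a\cdot\mathbf E$. It changes the density to $p_y(x+\tau a\cdot\mathbf e\,|\,\mathbf e)$. By continuity of translation in $L^1$ and dominated convergence, the sheared law is differentiable in total variation at $\tau=0$, with derivative $(a\cdot Q)\,dP$. Taking total mass gives $\mathbb EQ=0$.

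Shearing an instance has the same effect on its loss as replacing $w$ by $w+\tau a$. This has two consequences. First,

$$\nabla\mathrm{err}(w)=\mathbb E[\ell(w,Z)\,Q(Z)].$$

Second, shearing all $m+1$ instances leaves $M_{m+1}$ unchanged. Differentiating its expectation gives $\sum_i\mathbb E[M_{m+1}Q(Z_i)]=0$, so by symmetry $\mathbb E[M_{m+1}Q(Z)]=0$.

Also $\mathbb E[M_mQ(Z)]=0$, by independence. Therefore

$$\mathbb E[\Gamma Q(Z)]=\mathbb E[\ell(\hat w,Z)Q(Z)]=\mathbb E\,\nabla\mathrm{err}(\hat w).$$

For the inequality, evaluate a minimizer for all $m+1$ instances on each subset of size $m$. This gives $(m+1)\,\mathbb EM_m\le m\,\mathbb EM_{m+1}$; *i.e.*, $\mathbb EM_{m+1}-\mathbb EM_m\ge\mathbb EM_m/m$. ∎

**Theorem 9** Suppose that

- $p_\pm$ are positive and bounded, with two bounded continuous $x$-derivatives;
- some $w^*$ satisfies $\mathrm{err}(w)-\mathrm{err}(w^*)\ge c\min(1,|w-w^*|^2)$ for all $w$; and
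- $Q$ is integrable, and is bounded on a slab $|x-w^*\cdot\mathbf e|\le c$.

Compute $\hat w$ separately on each of $K\le\sqrt n$ folds, and let $\hat w_{\rm avg}$ be the mean of the results. Then

$$\mathrm{err}(\hat w_{\rm avg})-\mathrm{err}(w^*)=O_P\big(K^{-1/3}n^{-2/3}+(K/n)^{4/3}\big).$$

In particular, $K\asymp n^{2/5}$ gives $O_P(n^{-4/5})$.

**Proof:** We first bound the gap in Proposition 8, by the usual cube-root argument (KP90). On one fold, let $\nu(w)$ be the empirical mean of $\ell(w,Z)-\ell(w^*,Z)$ minus its expectation.

We use the following maximal inequality (VW96, Theorems 2.6.7 and 2.14.1). For a VC-subgraph class with envelope $f$, the largest deviation of an $m$-instance mean from its expectation has second moment at most $C\,\mathbb Ef^2/m$. Here $C$ depends only on the VC dimension. With (1), this gives

$$\mathbb E\sup_{|w-w^*|\le s}\nu(w)^2\le C\min(s,1)/m\qquad(0<s\le\infty).$$

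Let $\Delta(w)=\mathrm{err}(w)-\mathrm{err}(w^*)$ and $\Xi=\sup_w\,(|\nu(w)|-\Delta(w)/2)$. We bound $\mathbb E\,\Xi$ region by region. The ball of radius $\delta=m^{-1/3}$ around $w^*$ contributes at most $C\sqrt{\delta/m}=C\delta^2$. Elsewhere we use $\max(a-a',0)\le a^2/(4a')$. The dyadic shell of radius $2^j\delta\le2$ then contributes at most $C2^{-j}\delta^2$, and the region $|w-w^*|\ge1$ contributes at most $C/m$. Hence $\mathbb E\,\Xi\le C\delta^2$.

As $\hat w$ is a minimizer, $\Delta(\hat w)\le-\nu(\hat w)\le\Xi+\Delta(\hat w)/2$. So both $\Delta(\hat w)$ and $-\nu(\hat w)$ are at most $2\Xi$, which gives

$$\mathbb E\,\Delta(\hat w)\le C\delta^2,\qquad\mathbb E[\mathrm{err}(\hat w)-M_m/m]=-\mathbb E\,\nu(\hat w)\le C\delta^2. \tag{13}$$

Next we bound the bias. By the Vapnik–Chervonenkis inequality, all minimizers on the fold lie within any fixed small distance of $w^*$, except with probability $Ce^{-cm}$. If $\Gamma=1$, then $\hat w$ misclassifies $Z$ while some other minimizer on the fold classifies it correctly. Outside the exceptional event, this forces $Z$ into the slab, where $Q$ is bounded. The exceptional event is independent of $Z$. So Proposition 8 and (13) give

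$$|\mathbb E\,\nabla\mathrm{err}(\hat w)|\le C\,\mathbb E\Gamma+Ce^{-cm}\,\mathbb E|Q|\le C\delta^2. \tag{14}$$

Let $w^\circ=\hat w$ if $|\hat w-w^*|\le1$, and $w^\circ=w^*$ otherwise. By (13), $\mathbb E|w^\circ-w^*|^2\le C\delta^2$. Since $\nabla\mathrm{err}$ is bounded, (14) also holds for $w^\circ$. Now

$$\nabla\mathrm{err}(w)=\nabla^2\mathrm{err}(w^*)\,(w-w^*)+O(|w-w^*|^2),$$

and this Hessian is positive definite. Taking expectations shows that the bias satisfies

$$|\mathbb Ew^\circ-w^*|\le C\delta^2=Cm^{-2/3}.$$

The mean of $K$ independent copies of $w^\circ$ therefore has mean squared error at most $C(\delta^2/K+\delta^4)$. It equals $\hat w_{\rm avg}$ except with probability $CKe^{-cm}$. As $\Delta(w)\le C|w-w^*|^2$, Markov's inequality completes the proof. ∎

## H. These Results vs Earlier Work

Kim and Pollard (KP90) developed the general theory under which minimizers of 0/1 criteria converge at rate $n^{-1/3}$, and so have excess error of order $n^{-2/3}$. Theorem 6 shows that cross-validation along a trained path is subject to this limit for every number of folds.

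The idea that splitting the data can beat the cube-root rate is due to Banerjee, Durot and Sen (BDS19) and to Shi, Lu and Song (SLS18), which are the closest earlier work. Both average estimates from independent blocks, so their gain is limited by their bounds on the bias of one block. Table II gives the rates that these bounds support, ignoring logarithms; the regularity conditions differ between rows.

*Table II.* Averaging cube-root estimates over independent blocks

| Source | Estimator | Bias of one block | Squared error |
|---|---|---|---|
| SLS18 | maximum score and others | $m^{-5/12}$ | $n^{-5/7}$ |
| BDS19 | inverse isotonic regression | $m^{-1/2}$ | $n^{-3/4}$ |
| Theorem 9 | maximum score, any fixed $d$ | $m^{-2/3}$ | $n^{-4/5}$ |

The paper (BDS19) also shows that averaging can worsen the worst-case risk when only one derivative is controlled. Theorem 4 is uniform when two are controlled.

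Han and Kato (HK22) proved Berry–Esseen bounds of order $m^{-1/3}$, up to logarithms, for isotonic regression. These are the nearest counterpart of Proposition 3(b). That proposition has no logarithmic loss and allows predictions to flip repeatedly, and Theorem 4 also handles the dependence between folds.

In the binary response model, Horowitz (Hor92; Hor93) showed that kernel smoothing attains the parameter rate $n^{-2/5}$ under second-order smoothness, and that this is optimal. So the exponent itself is familiar; what we show is that unsmoothed per-fold minimizers attain it. Subsampling has also been used to stabilize decision stumps (BY02) and cross-validated bandwidths (HR09). Patil, Wu and Tibshirani (PWT24) prove that leave-one-out estimates are consistent along gradient descent paths for high-dimensional least squares, which is a different regime. Proposition 8 is related in spirit to Pimentel's method (Pim14) of studying the location of a maximum by differentiating its expected value.

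Our results are asymptotic and have a definite scope. They use continuous time, a fixed number of parameters, one continuous attribute and a growing number of folds. The experiments in (GSSZ05a) used a few iterations, discretized attributes and five folds. Assumption (A2) describes early stopping that helps because the training objective differs from classification error; it does not describe overfitting that disappears as $n$ grows. Within this scope, the median rule of (GSSZ05) needs no modification to attain the optimal rate.

## References

(BDS19) M. Banerjee, C. Durot, and B. Sen. Divide and conquer in nonstandard problems and the super-efficiency phenomenon. *Annals of Statistics*, 47(2), 2019.

(BY02) P. Bühlmann and B. Yu. Analyzing bagging. *Annals of Statistics*, 30(4), 2002.

(GSSZ05) R. Greiner, X. Su, B. Shen, and W. Zhou. Structural extension to logistic regression: Discriminative parameter learning of belief net classifiers. *Machine Learning*, 59(3):297–322, 2005.

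(GSSZ05a) R. Greiner, X. Su, B. Shen, and W. Zhou. Appendix to "Structural Extension to Logistic Regression". Report accompanying (GSSZ05).

(HK22) Q. Han and K. Kato. Berry–Esseen bounds for Chernoff-type nonstandard asymptotics in isotonic regression. *Annals of Applied Probability*, 32(2), 2022.

(Hor92) J. L. Horowitz. A smoothed maximum score estimator for the binary response model. *Econometrica*, 60(3), 1992.

(Hor93) J. L. Horowitz. Optimal rates of convergence of parameter estimators in the binary response model with weak distributional assumptions. *Econometric Theory*, 9(1), 1993.

(HR09) P. Hall and A. P. Robinson. Reducing variability of crossvalidation for smoothing-parameter choice. *Biometrika*, 96(1), 2009.

(KP90) J. Kim and D. Pollard. Cube root asymptotics. *Annals of Statistics*, 18(1), 1990.

(Man75) C. F. Manski. Maximum score estimation of the stochastic utility model of choice. *Journal of Econometrics*, 3(3), 1975.

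(Pim14) L. P. R. Pimentel. On the location of the maximum of a continuous stochastic process. *Journal of Applied Probability*, 51(1), 2014.

(PWT24) P. Patil, Y. Wu, and R. J. Tibshirani. Failures and successes of cross-validation for early-stopped gradient descent. arXiv:2402.16793, 2024.

(RW78) W. H. Rogers and T. J. Wagner. A finite sample distribution-free performance bound for local discrimination rules. *Annals of Statistics*, 6(3), 1978.

(VW96) A. W. van der Vaart and J. A. Wellner. *Weak Convergence and Empirical Processes*. Springer, 1996.
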